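\documentclass[10pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\SURE}{\mathrm{SURE}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{arg\,min}
\begin{document}

\title[SURE and stationary points]{Stein's unbiased risk estimate and the
number of stationary points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For nonconvex least squares estimators, Stein's unbiased risk estimate (SURE)
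is in general biased, and it can have infinite variance. We bound its error in
terms of the number $M$ of stationary points of the least squares criterion.
For any closed model or lower semicontinuous penalty bounded below, and for any
mean, the bias is at most a constant times
$\Gamma^{2/3}(\log M)^{1/3}+\log M$, where $\Gamma$ is of the order of the risk
plus the degrees of freedom. The fluctuations obey a bound of the same form,
and the exponent $2/3$ is optimal. Thus SURE is consistent in high dimensions
unless there are exponentially many stationary points. The bounds follow from
an exponential inequality that replaces Stein's lemma and requires neither
continuity nor weak differentiability. For matrix valued observations we show
that SURE is consistent for every orthogonally invariant penalty, with no
assumption on its stationary points. This covers singular value hard
thresholding at any threshold.
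\end{abstract}

\maketitle

\section{Introduction}

Let $y\sim\mathcal N(\mu,I)$ be an observation in $\R^n$, scaled so that the
known noise variance is one, and consider the penalized least squares estimator
\begin{equation}\label{eq:pls}
\hat\mu(y)\in\argmin_{x\in\R^n}\ \tfrac12\|y-x\|^2+g(x).
\end{equation}
The penalty $g:\R^n\to(-\infty,\infty]$ is assumed to be lower semicontinuous,
bounded below and not identically infinite. If $g$ is zero on a closed set $K$
and infinite elsewhere, $\hat\mu$ is the least squares estimator in the model
$K$. For a matrix valued observation, the set of matrices of rank at most $r$
gives the reduced rank estimator, and $g=\tfrac12\lambda^2\rank$ gives singular
value hard thresholding.

The estimator \eqref{eq:pls} may be discontinuous, but it is differentiable
Lebesgue almost everywhere, so one can always form
$$\SURE=\|y-\hat\mu\|^2-n+2\,\nabla\cdot\hat\mu .$$
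With $\epsilon=y-\mu$ and $\xi=\hat\mu-\mu$, its error as an estimate of the
loss is
\begin{equation}\label{eq:delta}
\|\xi\|^2-\SURE=n-\|\epsilon\|^2+2\delta,\qquad
\delta=\ip{\epsilon}{\xi}-\nabla\cdot\hat\mu .
\end{equation}
The term $n-\|\epsilon\|^2$ has mean zero, is of order $\sqrt n$ and is the same
for all estimators. The quantity of interest is therefore $\delta$. We write
$$R=E\|\xi\|^2,\qquad \df=E\ip{\epsilon}{\xi},\qquad
\df_S=E(\nabla\cdot\hat\mu)$$
for the risk, the degrees of freedom and the Stein degrees of freedom. Then
$R-E(\SURE)=2(\df-\df_S)$. The lemma of \cite{Stein} gives $\df=\df_S$ if
$\hat\mu$ is weakly differentiable with integrable derivatives.

\cite{Candes} verified this condition for singular value soft thresholding.
\cite{Hansen} verified it for the discontinuous reduced rank estimator, making
use of the positivity of the divergence, and showed by simulation that hard
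thresholding has a bias that is nonzero but small. \cite{Mazumder} expressed
that bias through the densities of the singular values, and \cite{Yang} avoid it
by smoothing the threshold.

For least squares in a general closed set, \cite{Sokol} proved that $\df-\df_S$
is the integral of the Gaussian density against a positive singular measure.
They stated as an open problem whether this bias can be estimated or bounded.
\cite{Tibshirani} computed it for subset selection with orthogonal predictors,
and \cite{Mikkelsen} represented it by boundary integrals for piecewise
Lipschitz estimators. These representations are exact, but they do not show in
general when the bias is small. For the fluctuations, the second order formula
of \cite{Bellec} gives $E\delta^2$ when $\hat\mu$ has square integrable weak
derivatives. This excludes estimators that jump across a hypersurface. It also
excludes the reduced rank estimator, for which $\delta$ has infinite variance.

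In this paper we show that both the bias and the fluctuations are controlled by
a count. If the criterion in \eqref{eq:pls} has at most $M$ stationary points,
in the sense made precise in Theorem \ref{thm:ls}, then
\begin{equation}\label{eq:main}
0\le\df-\df_S\le 2\,\Gamma^{2/3}(\log M)^{1/3}+4\log M,
\qquad \Gamma=R+4\,\df_S,
\end{equation}
and $E|\delta|$ obeys a bound of the same form. The dimension does not appear,
the mean need not belong to the model, and nothing is assumed about curvature or
about the set of discontinuities. For a smooth algebraic model, $M$ can be taken
to be its Euclidean distance degree.

When $K$ consists of $M$ points, \eqref{eq:main} follows from the Gaussian
maximal inequality. In general, stationary points move with $y$, they merge and
disappear, and their derivatives are unbounded, so a union bound is not
available. Section \ref{sec:stein} proves the inequality that takes its place,
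and Section \ref{sec:ls} applies it to least squares and to selection by SURE.
Section \ref{sec:spec} treats all orthogonally invariant penalties on matrices.
Section \ref{sec:sharp} shows that the bounds are attained up to the cube root
of a logarithm.

\section{Stein's lemma with multiplicities}\label{sec:stein}

Throughout, $\mu$ is fixed, an estimator is any Borel map $\R^n\to\R^n$, and
$C$ and $c$ denote positive absolute constants.

\begin{dfn}
An estimator $\hat\mu$ is \emph{regular} if almost all of $\R^n$ is covered by
countably many disjoint Borel sets, on each of which $\hat\mu$ agrees with a
Lipschitz map whose derivative is symmetric and positive semidefinite almost
everywhere on that set. This derivative is denoted by $J=J(y)$, and
$\nabla\cdot\hat\mu=\operatorname{tr}J$.
\end{dfn}

Up to a null set, $J$ does not depend on the choice of the pieces. Arbitrary
jumps between the pieces are allowed. For a regular estimator, a Borel set $A$
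and $s\in\R$ we define the \emph{multiplicity}
\begin{equation}\label{eq:mult}
m_A(s)=E\Big(1_A(y)\,|\det(I-sJ)|\,
e^{s\ip{\epsilon}{\xi}-s^2\|\xi\|^2}\Big),
\end{equation}
and we write $m=m_{\R^n}$. The name is explained by the following lemma.

\begin{lem}\label{lem:area}
For a regular estimator,
$$m_A(s)\le E\,\#\{y'\in A: y'-s\hat\mu(y')=(1-s)\mu+\epsilon\}.$$
\end{lem}

\begin{proof}
Let $\phi$ be the standard Gaussian density on $\R^n$, and put
$T(y)=y-s\hat\mu(y)-(1-s)\mu=\epsilon-s\xi$. Completing the square gives
\begin{equation}\label{eq:square}
m_A(s)=\int_A|\det(I-sJ)|\,\phi(T(y))\,e^{-s^2\|\xi\|^2/2}\dd y .
\end{equation}
Bound the last factor by one. If $T$ is Lipschitz on a Borel set $A'$, the area
formula \citep[3.2.5]{Federer} states that
$$\int_{A'}|\det T'(y)|\,\phi(T(y))\dd y
=\int\#\{y\in A':T(y)=z\}\,\phi(z)\dd z .$$
Now sum over the pieces of $A$.
\end{proof}

We call $\hat\mu$ a \emph{gradient estimator} if $\hat\mu(y)$ is a subgradient
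at $y$ of a convex function $\rho:\R^n\to\R$, for all $y$. The estimator
\eqref{eq:pls} is of this kind, with
\begin{equation}\label{eq:rho}
\rho(y)=\sup_x\big\{\ip xy-\tfrac12\|x\|^2-g(x)\big\}.
\end{equation}
It grows at most linearly and thus has finite risk. For least squares in a
closed set, the last claim of the next lemma is due to \cite{Sokol}.

\begin{lem}\label{lem:grad}
A gradient estimator is regular, and $m(s)\le1$ for $s\le0$. If $R<\infty$, then
$0\le\df_S\le\df$.
\end{lem}

\begin{proof}
By Alexandrov's theorem, any selection of subgradients of a convex function is
differentiable almost everywhere with a symmetric positive semidefinite
derivative, see \cite{Alberti}. The set on which a map is differentiable is a
countable union of sets on which it is Lipschitz \citep[3.1.8]{Federer}. This
gives regularity.

Since $\ip{\hat\mu(y)-\hat\mu(y')}{y-y'}\ge0$, the map $y\mapsto y+t\hat\mu(y)$
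is injective for $t\ge0$. Hence $m(-t)\le1$ by Lemma \ref{lem:area}. Jensen's
inequality in \eqref{eq:mult} then gives
$t^{-1}E\log\det(I+tJ)\le\df+tR$ for $t>0$. As $t\searrow0$, the left hand side
increases to $\df_S$ by monotone convergence.
\end{proof}

An upper bound on $\df$ requires positive values of $s$. Here
$-s^{-1}\log|\det(I-sJ)|$ cannot be bounded by $\operatorname{tr}J$, because $J$
may have eigenvalues near $1/s$. We handle all eigenvalues at once by averaging
over $s$ with weight $s^{-5/2}$.

\begin{lem}\label{lem:scalar}
For $\kappa\ge0$ and $0<\eta\le1$,
$$-\int_{\eta^2}^1\log|1-s\kappa|\,s^{-5/2}\dd s
\le\frac{2(1+\eta)}{\eta^3}\log(1+\eta^2\kappa).$$
\end{lem}

\begin{proof}
For $x>0$ let $G(x)=-\int_x^\infty\log|1-t|\,t^{-5/2}\dd t$. Then
$$G(x)=\frac43x^{-1/2}-\frac23x^{-3/2}\log|1-x|
-\frac23\log\frac{1+\sqrt x}{|1-\sqrt x|}.$$
Indeed, the right hand side has derivative $x^{-5/2}\log|1-x|$, vanishes at
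infinity, and extends continuously to $x=1$ with value $\frac43(1-\log2)$. We
claim that
\begin{equation}\label{eq:G}
x^{3/2}G(x)\le2\log(1+x),\qquad x>0.
\end{equation}
For $x<1$, expansion of the logarithms gives
$$x^{3/2}G(x)=2x-\sum_{k\ge2}\frac{2x^k}{k(2k-3)}\le2x-x^2\le2\log(1+x).$$
On $[1,2]$ the function $G$ decreases, so
$x^{3/2}G(x)\le2^{3/2}G(1)<1.2<2\log2$. On $[2,\infty)$ it increases to zero and
is thus negative. This proves \eqref{eq:G}.

We may assume that $\kappa>0$. By \eqref{eq:G},
$$-\int_{\eta^2}^\infty\log|1-s\kappa|\,s^{-5/2}\dd s
=\kappa^{3/2}G(\eta^2\kappa)\le2\eta^{-3}\log(1+\eta^2\kappa).$$
For $s\ge1$ we have $\log|1-s\kappa|\le\log(1+s\kappa)\le s\log(1+\kappa)$, whence
$$\int_1^\infty\log|1-s\kappa|\,s^{-5/2}\dd s\le2\log(1+\kappa)
\le2\eta^{-2}\log(1+\eta^2\kappa).$$
The lemma follows by adding the last two displays.
\end{proof}

Our substitute for Stein's lemma is stated in terms of the damped divergence
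$$D_\eta=\eta^{-2}\log\det(I+\eta^2J).$$
It satisfies $0\le D_\eta\le\nabla\cdot\hat\mu$ and increases to
$\nabla\cdot\hat\mu$ as $\eta\searrow0$.

\begin{thm}\label{thm:exp}
Let $\hat\mu$ be regular, and suppose that $m_A(s)\le M$ for $|s|<1$, where
$M\ge1$. For $0<\eta\le\frac12$ define
$$X^{\pm}=\eta^2\Big(\pm\big(\ip{\epsilon}{\xi}-D_\eta\big)
-\eta\big(\|\xi\|^2+4D_\eta\big)\Big).$$
Then $E(1_Ae^{X^+})\le M$ and $E(1_Ae^{X^-})\le M$.
\end{thm}

\begin{proof}
Put $X_s=\log|\det(I-sJ)|+s\ip{\epsilon}{\xi}-s^2\|\xi\|^2$, so that
$E(1_Ae^{X_s})\le M$ for $|s|<1$. Since $X^-\le X_{-\eta^2}$, the second
inequality is immediate.

For the first, let $\pi$ be the probability measure on $(\eta^2,1)$ with density
$\frac{3\eta^3}{2(1-\eta^3)}s^{-5/2}$. By Jensen's inequality and Tonelli's
theorem,
\begin{equation}\label{eq:jensen}
E\Big(1_A\exp\int X_s\,\pi(\mathrm ds)\Big)\le M.
\end{equation}
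Applying Lemma \ref{lem:scalar} to each eigenvalue of $J$ gives
$$\int_{\eta^2}^1X_s\,s^{-5/2}\dd s\ge
-\frac{2(1+\eta)}{\eta}D_\eta+\frac{2(1-\eta)}{\eta}\ip{\epsilon}{\xi}
-2(1-\eta)\|\xi\|^2 .$$
Let $\theta=3/(1+\eta+\eta^2)\ge1$. As $(1+\eta)/(1-\eta)\le1+4\eta$, we obtain
$$\int X_s\,\pi(\mathrm ds)\ge\theta\eta^2\Big(\ip{\epsilon}{\xi}
-\frac{1+\eta}{1-\eta}D_\eta-\eta\|\xi\|^2\Big)\ge\theta X^+ .$$
By H\"older's inequality and \eqref{eq:jensen},
$E(1_Ae^{X^+})\le M^{1/\theta}\le M$.
\end{proof}

For $A=\R^n$ the theorem shows that, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:tail}
|\ip{\epsilon}{\xi}-D_\eta|\le\eta\big(\|\xi\|^2+4D_\eta\big)
+\eta^{-2}(\log M+t).
\end{equation}
Replacing the divergence in SURE by $D_\eta$ thus gives an estimate of the loss
with exponential deviation bounds on both sides. For SURE itself we get the
following.

\begin{cor}\label{cor:moment}
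Let $\hat\mu$ be regular with $\Gamma=R+4\,\df_S<\infty$, and suppose that
$m(s)\le M$ for $|s|<1$, where $M\ge1$. Then
\begin{align*}
\df-\df_S&\le2\,\Gamma^{2/3}(\log M)^{1/3}+4\log M,\\
E\delta_+&\le2\,\Gamma^{2/3}(\log 2M)^{1/3}+4\log 2M.
\end{align*}
\end{cor}

\begin{proof}
Since $D_\eta\le\nabla\cdot\hat\mu$, the definition of $X^+$ gives
\begin{equation}\label{eq:point}
\delta\le\eta\big(\|\xi\|^2+4\,\nabla\cdot\hat\mu\big)+\eta^{-2}X^+ .
\end{equation}
By Theorem \ref{thm:exp} and Jensen's inequality, $EX^+\le\log M$ and
$E\max(X^+,0)\le\log(1+M)\le\log2M$. Hence
\begin{equation}\label{eq:eta}
\df-\df_S\le\eta\Gamma+\eta^{-2}\log M,\qquad
E\delta_+\le\eta\Gamma+\eta^{-2}\log2M
\end{equation}
for $0<\eta\le\frac12$. With $H$ denoting the relevant logarithm, take
$\eta=\min\{\frac12,(H/\Gamma)^{1/3}\}$, or let $\eta\searrow0$ if $H=0$.
\end{proof}

The sign condition on $J$ cannot be dropped. For $n=1$ and $\mu=0$, let
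$\hat\mu(y)=\lfloor ky\rfloor-ky$ on $[0,1]$ and $\hat\mu(y)=0$ elsewhere. The
equation in Lemma \ref{lem:area} almost surely has at most $k+2$ solutions and
$R\le1$, but $\df-\df_S$ grows linearly in $k$.

\section{Least squares estimators}\label{sec:ls}

A point $x$ is a \emph{stationary point} of $F:\R^n\to(-\infty,\infty]$ if
$F(x)<\infty$ and $F(x')\ge F(x)-o(\|x'-x\|)$ for $x'\to x$. For a smooth
function, possibly restricted to a submanifold, these are the usual critical
points. Let $N_a(z)$ denote the number of stationary points of
$$x\mapsto\tfrac12\|z-x\|^2+a\,g(x).$$
For least squares in a closed set, $N_a$ does not depend on $a>0$.

\begin{thm}\label{thm:ls}
Let $\hat\mu$ be the estimator \eqref{eq:pls}, and suppose that
\begin{equation}\label{eq:count}
E\,N_a(\mu+a\epsilon)\le M\qquad\text{for all }a\ge1 .
\end{equation}
With $\Gamma=R+4\,\df_S$,
\begin{align*}
0\le\df-\df_S&\le2\,\Gamma^{2/3}(\log M)^{1/3}+4\log M,\\
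E|\delta|&\le4\,\Gamma^{2/3}(\log2M)^{1/3}+8\log2M .
\end{align*}
In particular, these bounds hold for every $\mu$ if $N_a\le M$ almost everywhere
for each $a\ge1$.
\end{thm}

\begin{proof}
A minimizer is a stationary point, so $M\ge1$. By Lemma \ref{lem:grad},
$\Gamma<\infty$, $E\delta\ge0$ and $m(s)\le1$ for $s\le0$.

Let $0<s<1$, $a=1/(1-s)$ and $z=\mu+a\epsilon$. The equation in Lemma
\ref{lem:area} reads $y'-sx=(1-s)z$ with $x=\hat\mu(y')$. If it holds, then as
functions of $x'$,
\begin{equation}\label{eq:tilt}
(1-s)\Big(\tfrac12\|z-x'\|^2+a\,g(x')\Big)
=\tfrac12\|y'-x'\|^2+g(x')-\tfrac s2\|x'-x\|^2+\text{const}.
\end{equation}
The sum of the first two terms on the right is minimal at $x'=x$, so $x$ is a
stationary point of the left hand side. Since $y'=(1-s)z+sx$, different
solutions $y'$ give different points $x$. Thus $m(s)\le E\,N_a(z)\le M$, and
Corollary \ref{cor:moment} applies. Finally,
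$E|\delta|=2E\delta_+-E\delta\le2E\delta_+$.
\end{proof}

For a convex penalty $M=1$, and we recover $\df=\df_S$. In general
$\df_S\le\df\le\sqrt{nR}$, so \eqref{eq:delta} shows that along any sequence of
problems
\begin{equation}\label{eq:consistent}
R=O(n)\ \text{ and }\ \log M=o(n)\quad\Longrightarrow\quad
\frac1nE\big|\SURE-\|\hat\mu-\mu\|^2\big|\to0 .
\end{equation}
The condition on $M$ cannot be relaxed to $\log M=O(n)$. For $K=\{-1,1\}^n$ and
$\mu=0$ we have $M=2^n$, $R=n$ and $\df-\df_S=n\sqrt{2/\pi}$.

If $K$ is a real algebraic variety without singular points, $M$ can be taken to
be its Euclidean distance degree, which counts the complex critical points for
generic data. For example, Proposition 2.6 in \cite{Draisma} gives
$M\le2^k\binom nk$ for a smooth complete intersection of $k$ quadrics. Thus
\eqref{eq:consistent} covers any such model with $k=o(n)$ quadratic constraints,
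definite or not.

\begin{rem}
The upper bounds do not require global minimization. Let $K$ be a $C^2$
submanifold with $N_1\le M$ almost everywhere, and let $\hat\mu(y)$ be any Borel
choice of a \emph{local} minimizer of $\tfrac12\|y-x\|^2$ on $K$. Apply Sard's
theorem and the inverse function theorem to the map $(x,v)\mapsto x+v$ on the
normal bundle. They show that, for $y$ outside a null set, all stationary points
are nondegenerate and lie on one of countably many local $C^1$ branches. The
derivative of a branch is zero on the normal space, and on the tangent space it
is the inverse of the Riemannian Hessian of the criterion. Hence $\hat\mu$ is
regular. The identity \eqref{eq:tilt} gives $m(s)\le M$ for all $|s|<1$, so
\eqref{eq:tail} holds, and so does Corollary \ref{cor:moment} when
$\Gamma<\infty$.
\end{rem}

Multiplicities add under selection. Let $\hat\mu_1,\dots,\hat\mu_N$ be regular
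with multiplicities at most $M_1,\dots,M_N\ge1$ for $|s|<1$, and let
$\hat\jmath$ be any Borel function of $y$. Then $\hat\mu_{\hat\jmath}$ is
regular, its multiplicity is at most $M=\sum_jM_j$, and its SURE is the value
$\SURE_{\hat\jmath}$ reported for the selected estimator. Corollary
\ref{cor:moment} therefore bounds the optimism of this value, which was studied
by \cite{Rosset}. It also gives an oracle inequality.

\begin{cor}\label{cor:select}
Suppose that the $\hat\mu_j$ above are gradient estimators with finite risks,
the smallest of which is $R_*$. If $\hat\jmath$ minimizes $\SURE_j$, then
$$E\|\hat\mu_{\hat\jmath}-\mu\|^2\le R_*+16(R_*+n)^{2/3}(\log M)^{1/3}+64\log M.$$
\end{cor}

\begin{proof}
Let $R$ and $\df_S$ refer to $\hat\mu_{\hat\jmath}$, and assume that $R>R_*$. By
Lemma \ref{lem:grad}, $E(\SURE_{\hat\jmath})\le\min_jE(\SURE_j)\le R_*$. This
also implies $2\,\df_S\le R_*+n$. Hence \eqref{eq:eta} gives
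$$R-R_*\le2\eta(R+2R_*+2n)+2\eta^{-2}\log M .$$
For $\eta\le\frac14$ it follows that
$R-R_*\le12\eta(R_*+n)+4\eta^{-2}\log M$. Take
$\eta=\min\{\frac14,(\log M/(R_*+n))^{1/3}\}$, or let $\eta\searrow0$ if $M=1$.
\end{proof}

\section{Spectral estimators}\label{sec:spec}

Let the observation be a $p\times q$ matrix $\mathbf Y$ with $p\ge q$, so that
$n=pq$ and $\|\cdot\|$ is the Frobenius norm. We write its singular value
decomposition as $\mathbf Y=U\diag(d)V^T=\sum_kd_ku_kv_k^T$. Almost surely $d$
belongs to
$$\mathcal C=\{d\in\R^q:d_1>\dots>d_q>0\}.$$

A gradient estimator is called \emph{invariant} if
$\rho(O\mathbf YO')=\rho(\mathbf Y)$ for all orthogonal $O$ and $O'$. By
\cite{Lewis}, these convex functions are exactly those of the form
$\rho(\mathbf Y)=\rho_0(d)$, with $\rho_0$ convex on $\R^q$ and invariant under
permutations and sign changes. Their subgradients are the matrices
$U\diag(f)V^T$ with $f$ a subgradient of $\rho_0$ at $d$. Outside a null set we
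thus have
\begin{equation}\label{eq:equiv}
\hat\mu(\mathbf Y)=U\diag(f(d))V^T,
\end{equation}
where $f$ is a Borel selection of subgradients of $\rho_0$. For a signed
permutation $P$, the subgradient inequality gives $\ip{f(d)}{Pd-d}\le0$.
Consequently $f_1\ge\dots\ge f_q\ge0$ on $\mathcal C$.

By \eqref{eq:rho}, this class contains \eqref{eq:pls} for every penalty that
depends only on the singular values. It also contains every spectral function
estimator $\sum_kf_k(d_k)u_kv_k^T$ with nondecreasing functions
$f_1\ge\dots\ge f_q\ge0$. To see this, let $F_k(t)=\int_0^tf_k$ and let
$\rho_0(w)$ be the maximum of $\sum_kF_k(|w_{\sigma(k)}|)$ over permutations
$\sigma$. On $\mathcal C$ the identity permutation attains the maximum, because
$F_k-F_l$ is nondecreasing for $k<l$. These are the estimators of Theorem 2 in
\cite{Hansen} with all continuity and differentiability assumptions removed.

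Such criteria may have infinitely many stationary points. Their multiplicity is
nevertheless bounded, uniformly in the penalty and in the mean.

\begin{lem}\label{lem:inv}
Let $\hat\mu$ be an invariant gradient estimator, and let
$A_r=\{\rank\hat\mu=r\}$. For all $\mu$, all $s\in\R$ and $r=0,\dots,q$,
$$m_{A_r}(s)\le(5p)^{5r}.$$
\end{lem}

\begin{proof}
The case $r=0$ follows from Lemma \ref{lem:area}, so let $r\ge1$. We first write
\eqref{eq:square} as an integral over the singular values. Put
$$\Delta(w)=\prod_kw_k^{p-q}\prod_{k<l}(w_k^2-w_l^2),\qquad w\in\R^q .$$
Lebesgue measure factors as
$\mathrm d\mathbf Y=\Delta(d)\dd d\;\omega(\mathrm dU,\mathrm dV)$ with
$d\in\mathcal C$, where $\omega$ is a multiple of the uniform distribution on
pairs of orthonormal frames, see \cite{Edelman}. For $t>0$ define
$$P_t(w)=(2\pi)^{-n/2}|\Delta(w)|\int
\exp\Big(-\frac t2\big\|U\diag(w)V^T-(1-s)\mu\big\|^2\Big)\,
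\omega(\mathrm dU,\mathrm dV).$$
This function is invariant under permutations and sign changes, and
$\int_{\mathcal C}P_t=t^{-n/2}$.

Let $\mathcal C_r$ be the set of $d\in\mathcal C$ at which $f$ has exactly $r$
nonzero coordinates and a symmetric positive semidefinite derivative $B$. Up to a
null set, $A_r=\{d\in\mathcal C_r\}$. Differentiation of \eqref{eq:equiv} shows
that $J$ acts as $B$ on the span of the matrices $u_kv_k^T$. For $k<l$ it has the
eigenvalue $(f_k\mp f_l)/(d_k\mp d_l)$ on $u_kv_l^T\pm u_lv_k^T$. It has the
eigenvalue $f_k/d_k$ on $uv_k^T$ for all $u$ orthogonal to $u_1,\dots,u_q$. With
$w=d-sf(d)$ we get
$$\det(I-sJ)\,\Delta(d)=\det(I-sB)\,\Delta(w).$$
For $k>r$ the function $f_k$ is nonnegative on $\mathcal C$ and vanishes at $d$,
so row $k$ of $B$ is zero. If $B_r$ denotes the leading $r\times r$ block of $B$,
then $|\det(I-sB)|\le\det(I+|s|B_r)$.

We split vectors as $w=(w_{\le r},w_{>r})$ and note that $w_{>r}=d_{>r}$. Let
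$\alpha$ be the vector of ordered singular values of $\mu$, and put
$$Z=\epsilon-s\xi=U\diag(w)V^T-(1-s)\mu,\qquad
\zeta(d)=\big(d-\alpha+|s|(f(d)-\alpha)\big)_{\le r}.$$
The ordered singular values are a $1$-Lipschitz function of the matrix
\citep{Mirsky}. Therefore
$\|\zeta\|\le\|\epsilon\|+|s|\|\xi\|\le\|Z\|+2|s|\|\xi\|$, and
$\|\zeta\|^2\le5(\|Z\|^2+s^2\|\xi\|^2)$. With $\tau=1/(4n)$ this gives
$$\|Z\|^2+s^2\|\xi\|^2\ge(1-\tau)\|Z\|^2+\tau\|\zeta\|^2/5 .$$
Inserting these bounds in \eqref{eq:square} yields
\begin{equation}\label{eq:reduced}
m_{A_r}(s)\le\int_{\mathcal C_r}\det(I+|s|B_r)\,e^{-\tau\|\zeta\|^2/10}\,
P_{1-\tau}(w)\dd d .
\end{equation}

Next we bound $P_{1-\tau}(w)$ by a function of $w_{>r}$ only. If $S$ is a
polynomial of degree at most $k\ge1$, then on an interval of length $\ell$
Markov's polynomial inequality states that $\max|S'|\le2k^2\ell^{-1}\max|S|$.
Integrating from a point where $|S|$ is maximal gives
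$\max|S|\le4k^2\ell^{-1}\int|S|$. The degree of $\Delta$ in each variable is at
most $2p$. Using this bound in each of the first $r$ variables gives
$$|\Delta(w)|\le\big(16p^2\tau^{-1/2}\big)^r
\int_{[0,\sqrt\tau]^r}|\Delta(w+(h,0))|\dd h .$$
For such $h$, the matrix $H=U\diag(h,0)V^T$ has $\|H\|^2\le r\tau$, so
$$(1-2\tau)\|Z+H\|^2\le(1-2\tau)\big((1+\tau)\|Z\|^2+(1+\tau^{-1})\|H\|^2\big)
\le(1-\tau)\|Z\|^2+r .$$
The last two displays imply
\begin{equation}\label{eq:Q}
P_{1-\tau}(w)\le\big(16\sqrt e\,p^2\tau^{-1/2}\big)^rQ(d_{>r}),\qquad
Q(d_{>r})=\int_{\R^r}P_{1-2\tau}(x,d_{>r})\dd x .
\end{equation}

It remains to integrate. For fixed $d_{>r}$, the vector $f_{\le r}$ is a
subgradient of the convex function $\rho_0(\cdot,d_{>r})$. Hence
$d_{\le r}\mapsto\zeta$ is injective, and its derivative is $I+|s|B_r$. The area
formula gives
$$\int1_{\mathcal C_r}(d)\det(I+|s|B_r)\,e^{-\tau\|\zeta\|^2/10}\dd d_{\le r}
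\le(10\pi/\tau)^{r/2}.$$
Up to a null set, $\R^r\times\{d_{r+1}>\dots>d_q>0\}$ is the union of
$2^rq!/(q-r)!$ images of $\mathcal C$ under signed permutations. The integral of
$Q$ over $\{d_{r+1}>\dots>d_q>0\}$ is thus at most
$(2q)^r(1-2\tau)^{-n/2}\le\sqrt2\,(2q)^r$. For $r=q$ this is a bound on the
constant $Q$. Together with \eqref{eq:reduced} and \eqref{eq:Q} we obtain
\[
m_{A_r}(s)\le\sqrt2\,\big(128\sqrt{10\pi e}\;p^3q^2\big)^r\le(5p)^{5r}.\qedhere
\]
\end{proof}

From now on let $\hat r=\rank\hat\mu$ and $\bar r=1+E\hat r$.

\begin{lem}\label{lem:df}
Every matrix estimator with finite risk satisfies $\df\le16\sqrt{p\bar rR}$.
\end{lem}

\begin{proof}
Let $k=\lfloor2\bar r\rfloor$, and let $\mu_k$ be a best approximation of $\mu$
of rank at most $k$. Since $P(\hat r\le k)\ge\frac12$, we have
$\|\mu-\mu_k\|^2\le2R$ and thus $E\|\hat\mu-\mu_k\|^2\le6R$. The operator norm of
the noise satisfies $P(\|\epsilon\|_{\rm op}>2\sqrt p+t)\le e^{-t^2/2}$ for
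$t\ge0$, see \cite{Davidson}. This gives
$E(\|\epsilon\|_{\rm op}^2-9p)_+\le6$, and hence
$$E\big(\|\epsilon\|_{\rm op}^2(\hat r+k)\big)\le9p(E\hat r+k)+6(q+k)\le39p\bar r .$$
As $\hat\mu-\mu_k$ has rank at most $\hat r+k$, the Cauchy--Schwarz inequality
gives
\[
\df=E\ip{\epsilon}{\hat\mu-\mu_k}
\le E\big(\|\epsilon\|_{\rm op}\sqrt{\hat r+k}\,\|\hat\mu-\mu_k\|\big)
\le\sqrt{234\,p\bar rR}.\qedhere
\]
\end{proof}

The next theorem says that the error of the divergence is smaller than this
bound on the degrees of freedom by a factor of order $(\log p/p)^{1/3}$.

\begin{thm}\label{thm:spec}
For every $\mu$ and every invariant gradient estimator with finite risk,
$$0\le\df-\df_S\le E|\delta|\le C\Big(\frac{\log5p}{p}\Big)^{1/3}\sqrt{p\bar rR}.$$
\end{thm}

\begin{proof}
By Lemma \ref{lem:grad}, $E\delta\ge0$, so it suffices to bound $E\delta_+$. We
may assume that $R>0$. Put $L=\log5p$ and $b=\sqrt{p\bar r/R}$. The map
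$\mu+b(\hat\mu-\mu)$ is regular, with $b\xi$, $bJ$ and $b\delta$ in place of
$\xi$, $J$ and $\delta$. Its multiplicity on $A_r$ is $m_{A_r}(bs)\le e^{5rL}$ by
Lemma \ref{lem:inv}. Let $X^+$ refer to this map. Theorem \ref{thm:exp}, applied
on each $A_r$, gives
$$E\,e^{X^+-6L\hat r}\le\sum_{r\ge0}(5p)^{-r}\le\tfrac54 .$$
Thus $E\max(X^+,0)\le6L\,E\hat r+\log\frac94\le6L\bar r$. By \eqref{eq:point} and
Lemmas \ref{lem:grad} and \ref{lem:df},
$$b\,E\delta_+\le\eta(b^2R+4b\,\df)+6\eta^{-2}L\bar r
\le65\,\eta p\bar r+6\eta^{-2}L\bar r .$$
With $\eta=\frac14(L/p)^{1/3}\le\frac12$, the right hand side is at most
$C(L/p)^{1/3}p\bar r$. Now divide by $b$.
\end{proof}

Since $p\bar r\le2n$, the conclusion of \eqref{eq:consistent} holds for all
invariant gradient estimators with $R=O(n)$ as $p\to\infty$. No assumption on
$q/p$ or on the rank of $\mu$ is needed. For hard thresholding the rank can be
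eliminated from the bound.

\begin{cor}\label{cor:hard}
For singular value hard thresholding at any threshold, for the reduced rank
estimator of any rank, and for every $\mu$,
$$\df-\df_S\le E|\delta|\le C\Big(\frac{\log5p}{p}\Big)^{1/3}\sqrt{R(R+p)}.$$
\end{cor}

\begin{proof}
Near almost every $\mathbf Y$, both estimators agree with the reduced rank
estimator of rank $\hat r$. Summing the eigenvalues of $J$ listed in the proof of
Lemma \ref{lem:inv} gives the divergence formula in Theorem 1 of \cite{Hansen},
$$\nabla\cdot\hat\mu=p\hat r+\sum_{k\le\hat r<l}\frac{d_k^2+d_l^2}{d_k^2-d_l^2}
\ge p\hat r .$$
By Lemmas \ref{lem:grad} and \ref{lem:df},
$p\bar r\le p+16\sqrt{p\bar rR}\le p+\frac12p\bar r+128R$. Hence
$p\bar r\le2p+256R$, and Theorem \ref{thm:spec} gives the result.
\end{proof}

Whenever $R\ge p$, the relative bias of SURE for hard thresholding is thus
$O((\log p/p)^{1/3})$. The absolute moment cannot be replaced by a second
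moment. For the reduced rank estimator with $1\le r<q$, the divergence has a pole
of order one at $d_r=d_{r+1}$, while the density of $d$ vanishes only linearly
there. Hence $E\delta^2=\infty$.

\section{Sharpness}\label{sec:sharp}

This section shows that Theorems \ref{thm:ls} and \ref{thm:spec} are attained,
up to logarithms, by thresholding the largest singular value at the edge of the
noise spectrum.

We begin with a general observation. Let $S$ be a nonempty compact subset of the
unit sphere, let $\psi(y)=\max_{x\in S}\ip xy$, and let $\hat x(y)$ be a
maximizer. Then $\hat x$ is a bounded gradient estimator, so
$\delta_0=\ip{\epsilon}{\hat x}-\nabla\cdot\hat x$ is integrable. Let $F$ be a
distribution function with a smooth, compactly supported density $F'$. The map
$F(\psi)\hat x$ is also a bounded gradient estimator, since the composition of a
primitive of $F$ with $\psi$ is convex. Its divergence is
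$F'(\psi)+F(\psi)\nabla\cdot\hat x$, so Lemma \ref{lem:grad} gives
\begin{equation}\label{eq:density}
E\,F'(\psi)\le E\big(F(\psi)\delta_0\big)
=\int E\big(1(\psi>\lambda)\,\delta_0\big)F'(\lambda)\dd\lambda .
\end{equation}

\begin{prop}\label{prop:sharp}
For all sufficiently large $p$ there is an orthogonally invariant compact set $K$
of $p\times p$ matrices of rank at most one with the following property. For every
$k\ge1$, least squares in $K^k\subseteq\R^{kp^2}$ with $\mu=0$ satisfies
\eqref{eq:count} with $M=(2p+1)^k$, and
$$\Gamma\le84\,kp,\qquad\df-\df_S\ge c\,kp^{2/3}.$$
\end{prop}

\begin{proof}
Under Cartesian products, risks and degrees of freedom add and numbers of
stationary points multiply. We may therefore take $k=1$. Let
$S=\{uv^T:\|u\|=\|v\|=1\}$, so that $\psi=d_1$ and $\hat x=u_1v_1^T$, and let
$K=\{0\}\cup2\lambda S$ for some $\lambda>0$. For almost every observation, the
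stationary points are $0$ and $\pm2\lambda u_jv_j^T$ for $j=1,\dots,p$. The least
squares estimator is $2\lambda1(d_1>\lambda)u_1v_1^T$, so
$\delta=2\lambda1(d_1>\lambda)\delta_0$.

By the Tracy--Widom limit in Theorem 1.1 of \cite{Johnstone}, the sequence
$p^{1/6}(d_1-2\sqrt p)$ is tight. Choose a constant $a$ such that
$|d_1-2\sqrt p|\le ap^{-1/6}$ with probability at least $\frac12$ for all large
$p$. Choose $F'$ to vanish outside $2\sqrt p\pm2ap^{-1/6}$ and to be at least
$p^{1/6}/(4a)$ on $2\sqrt p\pm ap^{-1/6}$. Then $EF'(d_1)\ge p^{1/6}/(8a)$. By
\eqref{eq:density}, some $\lambda$ in the support of $F'$ satisfies
$$E\big(1(d_1>\lambda)\,\delta_0\big)\ge p^{1/6}/(8a).$$
For large $p$ we have $\sqrt p\le\lambda\le3\sqrt p$. It follows that
$\df-\df_S\ge p^{2/3}/(4a)$ and $R\le36p$. Since $Ed_1\le2\sqrt p$
\citep{Davidson}, we also have $\df_S\le\df\le2\lambda Ed_1\le12p$.
\end{proof}

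In this example the bias bound of Theorem \ref{thm:ls} is at most
$Ckp^{2/3}(\log p)^{1/3}$, so it is attained up to the factor $(\log p)^{1/3}$.
The case $k=1$ shows the same for Theorem \ref{thm:spec}. In particular, no
general bound of the form $C(\Gamma^\beta(\log M)^{1-\beta}+\log M)$ holds with
$0\le\beta<2/3$, although $\beta=1/2$ is valid for finite models.

Inequality \eqref{eq:density} can also be read in the other direction. It then
shows that the Tracy--Widom scale is, up to a logarithm, the smallest possible
for a Gaussian maximum with few critical points.

\begin{cor}\label{cor:anti}
Let $S$ be a compact $C^2$ submanifold of the unit sphere, without boundary, on
which almost every linear function has at most $M$ critical points. Put
$w=E\max_{x\in S}\ip{\epsilon}{x}$ and $H=\log2M$. For every $\mu$, the variable
$\psi(\mu+\epsilon)$ has a density bounded by $C\big((wH)^{1/3}+H^{1/2}\big)$.
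\end{cor}

\begin{proof}
By \eqref{eq:density}, $EF'(\psi)\le E(\delta_0)_+$ for all smooth, compactly
supported probability densities $F'$. So $\psi$ has a density bounded by
$E(\delta_0)_+$.

Consider the estimator $\mu+b\hat x$ with $b=\max(w,\sqrt H)$. It has
$\delta=b\delta_0$ and $\Gamma\le b^2+4bw\le5b^2$. The equation in Lemma
\ref{lem:area} reads $y'-sb\hat x(y')=\mu+\epsilon$. Both $y'$ and $\hat x(y')$
are normal to $S$ at $\hat x(y')$, so $\hat x(y')$ is a critical point of
$\ip{\mu+\epsilon}{\cdot}$, and it determines $y'$. Thus $m(s)\le M$, and
Corollary \ref{cor:moment} gives $E(\delta_0)_+\le6(bH)^{1/3}+4H/b$.
\end{proof}

Without a count of critical points, the bound of \cite{CCK} for centered
processes is of order $1+w$. For the largest singular value of a $p\times q$
Gaussian matrix that is $p^{1/2}$, whereas Corollary \ref{cor:anti} gives
$Cp^{1/6}(\log2q)^{1/3}$ for every mean matrix.

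\section{Final comments}

Lemma \ref{lem:area} is not new. It is a finite dimensional form of the
Ramer--Kusuoka change of variables formula with multiplicities, for which we
refer to \cite{Ustunel}, where monotone shifts are also treated. It is closely
related to the Kac--Rice formula, see \cite{Azais}. Density bounds obtained by
integration by parts, as in \eqref{eq:density}, are also known, see for instance
the preprint \cite{Intrinsic}. The main new step is the average over $s$ in
Theorem \ref{thm:exp}, which turns a bound on the multiplicity into a bound on
the error of SURE without any information on the size of the Jacobian. Together
with \eqref{eq:tilt} and Lemma \ref{lem:inv}, it gives a bound of the kind that
\cite{Sokol} asked for.

Three questions are left open. We do not know whether the factor
$(\log p)^{1/3}$ between the upper and lower bounds is needed. We have shown
sharpness of Theorem \ref{thm:spec} only for bounded rank. Finally, Theorem
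\ref{thm:ls} counts saddle points, and it would be useful to know whether a count
of the local minima suffices.

\cite{Hansen} pointed out that reduced rank estimation and hard thresholding
trace out the same estimates, while SURE is unbiased for only one of them. By
Corollary \ref{cor:hard}, its error obeys the same bound for both. Exact
unbiasedness depends on the fine structure of the discontinuities. For SURE to be
accurate in high dimensions, it is enough that the criterion has
subexponentially many stationary points.

\end{document}
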